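# Locating the Maximum Likelihood Rumor Source for Typical Snapshots of Finite Regular Trees with Many End Vertices

Claude

*Autonomous unpublished manuscript*

Abstract—**Where is the most likely source of a rumor that has reached the boundary of its network? For the susceptible-infected model on a finite regular tree, Yu, Tan and Fu showed that if exactly one end vertex is infected, the maximum likelihood (ML) estimator lies on the path from the centroid to that vertex. We locate the estimator for typical snapshots with any number of infected end vertices. Fix the degree $d\ge3$, and let the distance $h$ from the source to the nearest end vertex tend to infinity. With high probability, after an initial transient, the ML-estimator stays at one vertex, the centroid of the early outbreak, as long as the fully infected ball around the source has radius below $h-C\sqrt h$. On complete trees, any diverging margin can replace $C\sqrt h$, and this threshold is sharp up to a bounded number of hops. Past the threshold on complete trees, the estimator is an end vertex or lies near the top of the fully infected subtree containing the source. For a uniformly random source on a complete tree, we find the exponent of the smallest confidence set and attain it by message passing.**

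## I. Introduction

A rumor starts at one node of a network, and later we see which nodes have heard it. Which node started it? Shah and Zaman [1] proved that on an infinite regular tree the ML-estimator is the *rumor center*, which is the centroid of the infected subtree. Its probability of being correct tends to an explicit positive constant [2], and it eventually stops moving [3]. Confidence sets of bounded size exist in this setting [4], [5]. These analyses rely on the absence of a boundary.

Yu, Tan and Fu [6] studied finite regular trees, whose *end vertices* receive the rumor but cannot pass it on. Their main result [6, Theorem 2] confines the ML-estimator to the path from the centroid to the end vertex when only one end vertex is infected. For several end vertices they treat special shapes and give a heuristic, and they leave open how the influence of the centroid compares with that of the end vertices. Their later paper [7] extends the path theorem to one vertex of smaller degree, or to one cycle. Algorithms that compute or approximate the likelihood in continuous time appear in [8], [9]. To our knowledge, these works do not determine the location or accuracy of the ML-estimator once many end vertices are infected.

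We settle both questions for large complete trees, and in a long initial phase for all finite regular trees. The estimator ignores the boundary far longer than the centroid does. Our theorems hold with high probability over the spreading process. They do not replace the deterministic statement of [6] for atypical snapshots.

### A. Contributions

- On every finite regular tree, with the source at distance $h\to\infty$ from the boundary, we identify the ML-estimator as a single vertex. This holds after an initial transient and until the fully infected radius reaches $h-C\sqrt h$. The posterior converges to its infinite-tree limit throughout this range (Theorem 1).
- On complete trees, the estimator leaves that vertex when the radius is $h+O(1)$ in probability (Theorem 2). We also locate it afterwards (Theorem 3).
- For complete trees, we express the threshold in terms of the snapshot size and exhibit an exponentially wide range of sizes in which rumor centrality fails but maximum likelihood loses nothing (Theorem 4). For a uniform source, we determine the optimal confidence-set exponent (Corollary 1).

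## II. Preliminaries of the Spreading Model

Fix $d\ge3$ and put $b=d-1$. Let $G$ be a finite tree on $N$ vertices, each of degree $d$ or $1$. Those of degree $1$ are the *end vertices*. The *height* $\mathrm{ht}(v)$ is the distance from $v$ to the nearest end vertex. The source is $v^\star$, and $h=\mathrm{ht}(v^\star)$. We embed $G$ in the infinite $d$-regular tree $\mathbb T$, keeping $v^\star$ fixed as $G$ varies.

The edges of $\mathbb T$ carry independent exponential delays of mean one, and $\rho(u,w)$ is the total delay on the path from $u$ to $w$. A source $v$ infects $w$ at time $\rho(v,w)$. The snapshot $G_n$ consists of the first $n$ infected vertices of $G$, and is reached at time $t_n$. The sequence $(G_n)$ is a Markov chain whose transitions do not depend on the source. The observer knows only $G$ and $G_n$.

**Definition II.1.** An *ML-estimator* is a maximizer of $P(G_n|v)$. The posterior $P(v|G_n)$ refers to the uniform prior. The *filled radius* $r_n$ is the largest $r$ such that all vertices of $G$ within distance $r$ of $v^\star$ belong to $G_n$.

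**Definition II.2.** The tree $G$ is *complete* if it is a ball of some radius $H$ in $\mathbb T$, rooted at its center. In that case $Q_w$ consists of $w$ and its descendants, and $w$ is *saturated* if $Q_w\subseteq G_n$. For $i\ge h$, let $x_i$ be the ancestor of $v^\star$ of height $i$, or the root if $i>H$.

A *seed* with *base* $w$ is the set $\{w\}$ or, in a complete tree, the set $Q_w$. Spreading from $Q_w$ means spreading from $w$ with the delays inside $Q_w$ set to zero. We write $P_s$ for the law under seed $s$, and
$$\Lambda_n(s)=P(G_n|s)/P(G_n|v^\star),$$
taken to be $0$ if the denominator vanishes.

**Definition II.3.** For a directed edge $e$ with tail $e^-$, the *branch* $B_e$ is the component of $\mathbb T-e$ containing the head. Put
$$S_e(\ell)=\{e^-\}\cup\{w\in B_e:\mathrm{dist}(e^-,w)\le\ell\},\qquad M_e(\ell)=\max_{w\in S_e(\ell)}\rho(e^-,w).$$
Thus $M_e(\ell)=0$ for $\ell\le0$. We write $M(\ell)$ for a generic copy. A set is *filled* when all its vertices are infected.

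Constants $c,C>0$ depend only on $d$ unless stated otherwise. "Whp" means with probability tending to one along any sequence of instances satisfying the hypotheses. A union bound gives
$$P\big(\rho(a,w)\le t\text{ for some }w\text{ at distance }r\text{ from }a\big)\le db^{r-1}t^r/r!\le2(ebt/r)^r. \tag{1}$$
Let $f(y)=\ln(by)+1-y$, and let $\gamma>2$ be its larger zero. We use five known facts.

**(F1)** [1] If $G_n$ contains no end vertex and $\sigma=(u\to w)$ is an edge of $G_n$, then $P(G_n|w)/P(G_n|u)=|G_n\cap B_\sigma|/|G_n\setminus B_\sigma|$.

**(F2)** [10, Ch. III] As $t\to\infty$, the quantity $(b-1)e^{-(b-1)t}\,|\{w\in B_e:\rho(e^-,w)\le t\}|$ converges almost surely to a Gamma variable $V_e$ of mean one. This branching-process approach to source detection is due to [2].

Hence, on $\mathbb T$, the fraction of infected vertices in $B_\sigma$ converges to some $\varphi_\sigma\in(0,1)$. For $\sigma$ pointing away from the source and with delay $\tau$, the ratio $\varphi_\sigma/(1-\varphi_\sigma)$ is $e^{-(b-1)\tau}$ times a variable independent of $\tau$. So $\varphi_\sigma\ne1/2$ almost surely. Define
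$$\Lambda(v)=\prod_{\sigma}\frac{\varphi_\sigma}{1-\varphi_\sigma}, \tag{2}$$
where $\sigma$ runs over the directed path from $v^\star$ to $v$.

**(F3)** On $\mathbb T$, almost surely one vertex $v_\infty$ is the unique centroid of all sufficiently large snapshots [3, Theorem 1]. By [2, Theorem 3.1],
$$P(v_\infty=v^\star)=\alpha_d:=d\,I_{1/2}\Big(\frac1{d-2},\frac{d-1}{d-2}\Big)-(d-1),$$
where $I$ is the regularized incomplete beta function. Every edge pointing away from $v_\infty$ has $\varphi_\sigma<1/2$, so $v_\infty$ is the unique maximizer of $\Lambda$.

**(F4)** With $\kappa=3\gamma/(2\gamma-2)$, the variables $M(\ell)-\gamma\ell+\kappa\ln\ell$, $\ell\ge1$, are tight. This follows from Aïdékon's convergence theorem [11, Theorem 1.1] for the $b$-ary branching random walk with steps $\xi=(1-1/\gamma)(\gamma-\tau)$. These steps are non-lattice, $bEe^{-\xi}=1$, $E\xi e^{-\xi}=0$, and $Ee^{-p\xi}<\infty$ for some $p>1$.

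**(F5)** [12] Fix $y\ne1$ with $f(y)>0$. Among the vertices $w\in B_e$ at distance $\ell$ from $e^-$, count those with $\rho(e^-,w)\le y\ell$ if $y<1$, and those with $\rho(e^-,w)>y\ell$ if $y>1$. Almost surely the count is $e^{(f(y)+o(1))\ell}$.

## III. Trees with Any Number of End Vertices

### A. Reading Ages from a Snapshot

The boundary distorts the sizes of infected branches, so (F1) fails. It does not affect the depth to which a branch is filled until that depth reaches the boundary. This depth is the fill-up level familiar from random search trees, and we use it as a clock. Put
$$m_\ell=\gamma\ell-\kappa\ln\big(1+\ell/(4\kappa)\big)\quad(\ell\ge0),\qquad m_\ell=\gamma\ell\quad(\ell<0).$$
The increments of $m_\ell$ lie in $[\gamma-\frac14,\gamma]$. By (F4), $M(\ell)-m_\ell$ is tight over $\ell\ge0$. Let $\zeta=1/(8\gamma-4)$.

**Lemma 1.** *Let $z\ge0$.*

*(a) $P(M(\ell)\le m_\ell-z)\le Ce^{-z^2}$ for every integer $\ell$.*

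*(b) $P(M(\ell)>m_\ell+z)\le Cb^{-z/(\gamma-1/2)}$ for $\ell\ge0$.*

*(c) Let $r\ge1$, let $M_1,\dots,M_p$ be independent copies of $M(\ell-r)$, and let $M'$ be a copy of $M(\ell)$, possibly dependent on them. Then*
$$P(\min_iM_i>M')\le Ce^{-r^2/64}+(Cb^{-(1+\zeta)r})^p.$$

### B. Likelihoods Near and Far from the Source

Each clock has an error of order one, but averaging many clocks recovers the fractions $\varphi_\sigma$. The idea that independent noise far from the root need not destroy information is familiar from robust reconstruction on trees [13].

**Lemma 2.** *Let $h,K,n_0\to\infty$. For every fixed $v\in\mathbb T$, the maximum of $|\Lambda_n(v)-\Lambda(v)|$ over all $n\ge n_0$ with $r_n<h-K$ tends to zero in probability.*

For distant vertices we use a version of Ville's maximal inequality in reversed time. Let $\mathcal G_n=\sigma(G_n,G_{n+1},\dots)$.

**Lemma 3.** *For any family of seeds, any events $E_{s,n}\in\mathcal G_n$ and any $\delta>0$,*
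$$P\Big(\exists n:\sum_s1_{E_{s,n}}\Lambda_n(s)\ge\delta\Big)\le\frac1\delta\sum_sP_s\Big(\bigcup_nE_{s,n}\Big).$$

*Proof.* Let $A_n\in\mathcal G_n$ be the event that $n$ is the last index at which the sum is at least $\delta$. The transitions do not depend on the seed, so
$$\delta P(A_n)\le\sum_sE[1_{A_n\cap E_{s,n}}\Lambda_n(s)]\le\sum_sP_s(A_n\cap E_{s,n}).$$
Sum over the disjoint events $A_n$. □

Let $L=\lceil3b(\gamma+2)\rceil$. A seed $s$ with base $w$ is *$(a,j,q)$-testable* if:

- $a\notin s$, and $a$ lies on the path from $v^\star$ to $w$;
- $\mathrm{dist}(a,w)\ge2Lq$;
- the first $2Lq$ vertices of the path from $a$ to $w$ have height at least $j$.

**Lemma 4.** *Let $0\le j\le\mathrm{ht}(a)$ and $q\ge1$. Let $\nu$ be the first index at which the ball of radius $j$ about $a$ is filled.*

*(a) Consider the edges $e$ pointing away from $a$ such that $a$ lies on the path from $v^\star$ to $e^-$ and $Lq\le\mathrm{dist}(a,e^-)\le2Lq$. With probability at least $1-Ce^{-cq}$, none of their sets $S_e(j-q)$ is filled at time $t_\nu$.*

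*(b) Let $\mathcal V$ be a family of $(a,j,q)$-testable seeds. With probability at least $1-Ce^{-cq}-C|\mathcal V|e^{-cq^2}$, we have $\sum_{s\in\mathcal V}\Lambda_n(s)<e^{-q}$ for all $n<\nu$.*

### C. Location of the ML-Estimator

**Theorem 1.** *There is $C_0=C_0(d)$ with the following property. Let $G$ be any finite $d$-regular tree, and let $h,n_0\to\infty$. Whp, $v_\infty$ is the unique ML-estimator simultaneously for all $n\ge n_0$ with*
$$r_n<h-C_0\sqrt h.$$
*Moreover $\sum_v\Lambda(v)<\infty$ almost surely, and uniformly over these $n$,*
$$\sum_v\Big|P(v|G_n)-\frac{\Lambda(v)}{\sum_u\Lambda(u)}\Big|\to0\quad\text{in probability.}$$

The number of infected end vertices is unrestricted. In a complete tree, (F5) shows that exponentially many are infected by time $h/2$, whereas Theorem 1 applies until time $(\gamma-o(1))h$. Proofs not given in the text are in the Appendix.

## IV. Complete Regular Trees

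Throughout this section $G$ is complete and $n<N$.

### A. Impact of Saturation on $P(G_n|v)$

**Example 1.** Let $d=3$ and $H=2$. Let $G_4$ consist of the root, one child $w$, and both children of $w$. The root has likelihood $1/18$, the centroid $w$ has $1/2$, and each infected end vertex has $2/3$.

**Lemma 5.** *If $w$ is saturated, then every child of $w$ has strictly larger likelihood than $w$. Also $P(G_n|v)\le P(G_n|Q_w)$ for all $v\in Q_w$.*

*Proof.* A set $S$ occurs as a snapshot from $v$ exactly when $\max_{u\in S}\rho(v,u)<\min_{u\in G\setminus S}\rho(v,u)$. Suppose $Q_w\subseteq S$, and move the source from $w$ to a child across an edge of delay $\tau$. The right side grows by $\tau$ and the left by at most $\tau$, so the event can only grow. It grows strictly: take $\tau\in(3,4)$, the other delays inside $S$ below $1/n$, and the delays leaving $S$ in $(1,2)$.

For $v\in Q_w$, all passage times from $v$ to vertices outside $Q_w$ exceed those from $w$ by the same amount. So if $S$ occurs from $v$, it occurs from $Q_w$. □

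The *representative* of a vertex $v$ is the seed $\{v\}$ if $v$ is unsaturated. Otherwise it is $Q_w$, where $w$ is the highest saturated ancestor of $v$, possibly $v$ itself. The representative is at least as likely as $v$, and the parent of its base, if there is one, is unsaturated.

**Lemma 6.** *Let $T\subseteq G$ contain $S_e(j)$ for two edges $e$ with a common tail $a$. Let $s$ have base $w$, with $a\notin Q_w$. Then*
$$P_s(T\text{ is filled while the parent of }w\text{ is unsaturated})\le Cb^{-(1+\zeta)(j-\mathrm{ht}(w))}.$$

*Proof.* Measure time from the infection of the parent. One of the two branches $B_e$ avoids $Q_w$, so filling $T$ takes at least $M_e(j)$. Saturating the parent takes at most the maximum of $d$ copies of $M(\mathrm{ht}(w)+1)$. Apply Lemma 1(c) with $p=1$ to each copy. The bound is trivial when $j\le\mathrm{ht}(w)+1$. □

### B. When and Where the ML-Estimator Moves

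**Theorem 2.** *Let $h,K,n_0\to\infty$, with $K$ and $n_0$ growing arbitrarily slowly. Whp both statements hold:*

*(a) $v_\infty$ is the unique ML-estimator for every $n\ge n_0$ with $r_n<h-K$.*

*(b) $v_\infty$ is not an ML-estimator for any $n<N$ with $r_n\ge h+K$.*

The next theorem allows every source height, including $h=0$.

**Theorem 3.** *Let $h\le j<H$ and $K\ge1$ be integers. With probability at least $1-Ce^{-cK}$, the following hold for every $n$ at which $x_j$ is saturated and $x_{j+K}$ is not.*

*(a) The set $\{v:\Lambda_n(v)\ge1\}$ contains all $b^j$ end vertices of $Q_{x_j}$ and is contained in $Q_{x_{j+2K}}$.*

*(b) Every ML-estimator is an end vertex or lies within distance $CK$ of $x_j$.*

*(c) Every saturated vertex of height at least $j$ lies within distance $CK$ of $x_j$.*

### C. Thresholds in Terms of $n$

Let $\lambda>0$ solve $(1+\lambda)e^\lambda=b$, and put
$$y_0=\frac1{1+\lambda},\qquad\beta_c=\lambda(1+y_0)=f(y_0),\qquad\beta_s=\lambda(1+\gamma)>\beta_c.$$
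Define
$$k=\begin{cases}(\ln n)/\beta_s,&n\le e^{\beta_cH},\\ (1+y_n)H/(1+\gamma),&n>e^{\beta_cH}.\end{cases} \tag{3}$$
Here $y_n$ solves $f(y_n)=\min\{\ln b,\;H^{-1}\ln\min(n,N-n)\}$. It is taken in $[y_0,1]$ if $n\le N/2$, and in $[1,\gamma]$ otherwise.

**Theorem 4.** *Let $n\to\infty$, and break ties uniformly.*

*(a) If $\liminf h/k>1$, then whp the ML-estimator is $v_\infty$. Its detection probability tends to $\alpha_d$.*

*(b) If $\limsup h/k<1$, its detection probability tends to $0$. Whp, $b^{(1+o(1))k}$ vertices are at least as likely as the source, and every ML-estimator is an end vertex or has height $(1+o(1))k$.*

*(c) Let $J=(\ln n)/\beta_c$. If $J\le H$ and $\limsup h/J<1$, then whp every centroid of $G_n$ is at distance at least $J-h-o(J)$ from $v^\star$.*

For example, let $n=e^{\beta h}\le e^{\beta_cH}$ with fixed $\beta\in(\beta_c,\beta_s)$. Rumor centrality then errs by $\Omega(h)$ hops, while maximum likelihood is asymptotically as accurate as on the infinite tree.

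### D. Message-Passing Algorithm for a Confidence Set

**Algorithm 1** Confidence set on a complete tree

**Input:** $G_n$ and an integer margin $\Delta$.
**Step 1:** Each infected end vertex sends a message to its parent.
**Step 2:** Each infected vertex that has heard from all its children sends a message to its parent.
**Step 3:** Choose a highest sender. Let $u$ be its ancestor $\Delta$ levels up, or the root if no such ancestor or sender exists.
**Output:** $Q_u$, represented by $u$.

The senders are exactly the saturated vertices, and the running time is $O(n+\Delta)$.

**Corollary 1.** *Let the source be uniform on $G$, let $n\to\infty$, and fix $\varepsilon\in(0,1)$. With $\Delta=\lceil\varepsilon k\rceil$, Algorithm 1 whp outputs at most $b^{(1+2\varepsilon)k}$ vertices, including $v^\star$. Any rule that outputs at most $b^{(1-\varepsilon)k}$ vertices includes $v^\star$ with probability tending to zero.*

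The optimal size is therefore $n^{(\ln b)/\beta_s+o(1)}$ when $n\le e^{\beta_cH}$. It is $N^{2/(1+\gamma)+o(1)}$ when $n/N$ stays away from $0$ and $1$.

TABLE I. Thresholds and confidence-set exponents

| $d$ | $\beta_c$ | $\beta_s$ | $(\ln b)/\beta_s$ | $2/(1+\gamma)$ |
|---|---|---|---|---|
| 3 | 0.647 | 1.379 | 0.503 | 0.544 |
| 4 | 0.999 | 2.649 | 0.415 | 0.466 |
| 5 | 1.243 | 3.750 | 0.370 | 0.426 |

## V. Conclusion

For typical outbreaks on complete regular trees, saturation decides the competition between centroid and end vertices raised in [6]. When the source is far from the boundary, the early centroid remains the ML-estimator until the filled ball essentially touches the boundary. After that, an entire subtree's end vertices are at least as likely as the source. We have not shown that the margin $\sqrt h$ in Theorem 1 is necessary for arbitrary finite regular trees, and we have not described the later phase on such trees.

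## Appendix

### A. Proof of Lemma 1

We derive the tails from tightness by standard branching arguments. Choose $z_0$ with $P(|M(\ell)-m_\ell|<z_0)\ge3/4$ for all $\ell\ge0$.

(a) For $1\le i\le\ell$, the variable $M(\ell)$ dominates $b^i$ independent copies of $M(\ell-i)$. Hence
$$P(M(\ell)\le m_\ell-\gamma i-z_0)\le4^{-b^i}.$$
For $i>\ell$ this probability is zero. These bounds imply (a).

(b) Let $r$ be large. By Markov's inequality, with probability at least $3/4$, at least half of the $b^{r-1}$ vertices of $B_e$ at distance $r$ from $e^-$ have passage time at least $r/2$. Each has $b$ outgoing branches. Put $\pi=P(M(\ell)\ge m_{\ell+r}+z_0-r/2)$. Intersecting with $\{M_e(\ell+r)<m_{\ell+r}+z_0\}$ gives $1/2\le(1-\pi)^{b^r/2}$, so $\pi\le2b^{-r}$. Since $m_{\ell+r}\le m_\ell+\gamma r$, (b) follows.

(c) The event is empty if $r\ge\ell$. Otherwise it forces either $M'\le m_\ell-r/8$, or $M_i>m_\ell-r/8\ge m_{\ell-r}+(\gamma-3/8)r$ for all $i$. Apply (a) and (b), noting that $(\gamma-3/8)/(\gamma-1/2)=1+\zeta$. □

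### B. Proof of Lemma 2

We may assume that $K\le h/2$ is an integer. Put $j=h-K$, and let $\nu$ be the first index at which the ball of radius $j$ about $v^\star$ is filled. In Steps 1–3 the source is a fixed vertex $u\in\{v^\star,v\}$, and $\varphi_\sigma$ refers to that source.

*Step 1: The clocks.* For $z\ge0$, put
$$F_e(z)=\max\{\ell\ge0:M_e(\ell)\le z\},\qquad g_e(z)=e^{(b-1)(m_{F_e(z)}-z)}.$$
Put $g_e(z)=0$ for $z<0$, and $\psi(z)=Eg_e(z)$. Lemma 1(a), at the least $\ell$ with $m_\ell>z+z'$, gives $P(m_{F_e(z)}>z+z')\le Ce^{-z'^2}$. Therefore $Eg_e(z)^2\le C$. For $z\ge0$, tightness gives $m_{F_e(z)}\ge z-z_0-\gamma$ with probability at least $3/4$, so $\psi(z)\ge c$.

Let $\mathcal E_R$ be the set of edges pointing away from $v^\star$ whose tails are at distance $R$ from it. Fix an edge $\sigma$ pointing away from $v^\star$, and let $\mathcal E_R(\sigma)=\{e\in\mathcal E_R:B_e\subseteq B_\sigma\}$. With $\omega_e=e^{-(b-1)\rho(u,e^-)}$, define, for large $R$,
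$$X_\sigma(t)=\sum_{e\in\mathcal E_R(\sigma)}\omega_e\,g_e\big(t-\rho(u,e^-)\big),\qquad Z_\sigma=\sum_{e\in\mathcal E_R(\sigma)}\omega_eV_e.$$
Define $X(t)$ and $Z$ by summing over all of $\mathcal E_R$. By (F2), $Z_\sigma$ and $Z$ do not depend on $R$, and $\varphi_\sigma=Z_\sigma/Z$.

*Step 2: Averaging at a fixed time.* Let $\Gamma_R$ be a sum of $R$ independent exponentials of rate $b$, and put $\Psi_R(t)=E\psi(t-\Gamma_R)$. For $t\ge R$, Markov's inequality gives $\Psi_R(t)\ge c$. We claim that as $R\to\infty$,
$$X_\sigma(t)/\Psi_R(t)\to Z_\sigma\quad\text{in probability, uniformly over deterministic }t\ge R, \tag{4}$$
and likewise for $X$ and $Z$.

Fix a large $r<R$ and group the terms as $X_\sigma(t)=\sum_{e\in\mathcal E_r(\sigma)}\omega_eU_e$. Condition on the delays within distance $r$ of $v^\star$. The $U_e$ are then independent. Since $be^{-(b-1)\tau}e^{-\tau}$ is the exponential density of rate $b$, their conditional means are
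$$E\psi\big(t-\rho(u,e^-)-\Gamma_{R-r}\big). \tag{5}$$

The coefficients of the clocks in $U_e$ sum to the conditional expectation of $V_e$ given the delays within distance $R$. So, by Minkowski's and Jensen's inequalities, the second moment of $U_e$ is at most $C\,EV_e^2$. Thus $X_\sigma(t)$ and $Z_\sigma$ both have conditional variance at most $C\sum_{\mathcal E_r}\omega_e^2$. For fixed $u$, this bound has expectation $O((b/(2b-1))^r)$, which tends to zero.

The conditional mean of $Z_\sigma$ is $\sum_{\mathcal E_r(\sigma)}\omega_e$. For fixed $r$ and $z$, the total variation distance between $z+\Gamma_{R-r}$ and $\Gamma_R$ tends to zero, by the local central limit theorem. As $\psi$ is bounded, (5) equals $\Psi_R(t)+o(1)$ uniformly in $t$. Letting $R\to\infty$ and then $r\to\infty$ proves (4).

*Step 3: The random time.* The variable $t_\nu-m_j$ is tight, since $t_\nu$ differs by at most $\rho(u,v^\star)$ from a maximum of $d$ copies of $M(j)$. Cover a bounded window about $m_j$ by a finite grid of mesh $\eta$, and apply (4) at the grid points. Both $e^{(b-1)t}X_\sigma(t)$ and $e^{(b-1)t}X(t)$ are nondecreasing. Also $\Psi_R(t+\eta)/\Psi_R(t)\to1$ uniformly in $t\ge R$. So throughout the window, $X_\sigma/X$ is within a factor $e^{2(b-1)\eta}+o(1)$ of $\varphi_\sigma$, with probability tending to one. Consequently
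$$X_\sigma(t_\nu)/X(t_\nu)\to\varphi_\sigma$$
in probability, as $h\to\infty$ and then $R\to\infty$.

Now $e^{(b-1)t}X_\sigma(t)$ is the sum of $e^{(b-1)m_F}$ over the edges of $\mathcal E_R(\sigma)$ with infected tails, where $F$ is the depth to which the branch is filled. For fixed $R$, whp all these depths are below $h-R$ at time $t_\nu$, because $K\to\infty$. They can then be read from $G_\nu$. Hence one function of $G_\nu$ consistently estimates $\varphi_\sigma$ under both sources.

*Step 4: The likelihood ratio.* Choose the source uniformly from $\{v^\star,v\}$, where $v\ne v^\star$. Let $\pi_n$ be the conditional probability that it is $v$, given $\mathcal G_n$. By the Markov property, $\pi_n/(1-\pi_n)=\Lambda_n(v)$ whenever $v^\star\in G_n$.

For fixed $m$ and large $h$, $\pi_m$ has the same value as on $\mathbb T$. By (F1), that value converges almost surely as $m\to\infty$ to some $\pi_\infty\in(0,1)$, whose odds are the product (2). Substituting the estimates of Step 3 into this product gives a function $\hat\pi\in[0,1]$ of $G_\nu$ with
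$$\lim_{R\to\infty}\limsup_{h\to\infty}E|\hat\pi-\pi_\infty|=0.$$

The event $\{n<\nu\}$ belongs to $\mathcal G_n$, and on it $G_\nu$ is determined by $\mathcal G_n$. So, for $n\ge m$, on this event $\pi_n-\hat\pi=E[\pi_m-\hat\pi\,|\,\mathcal G_n]$. Doob's inequality yields
$$P\Big(\max_{m\le n<\nu}|\pi_n-\hat\pi|>\delta\Big)\le\delta^{-1}E|\pi_m-\hat\pi|.$$
Let $h\to\infty$, then $m,R\to\infty$. Conditioning on the source being $v^\star$ and passing to odds proves the lemma. □

### C. Proof of Lemma 4

(a) The difference $t_\nu-\rho(v^\star,a)$ is at most a maximum of $d$ copies of $M(j)$. By Lemma 1(b), it is at most $m_j+q$, except with probability $Ce^{-cq}$. By (1), with a failure probability of the same form, every vertex at distance at least $Lq$ from $a$ has passage time from $a$ exceeding $(\gamma+2)q$.

On these events, a filled $S_e(j-q)$ requires
$$M_e(j-q)\le m_j-(\gamma+1)q\le m_{j-q}-q.$$
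Lemma 1(a) and a union bound over at most $Cb^{2Lq}$ edges finish the proof.

(b) Let $s$ have base $w$, and let $a=u_0,u_1,\dots$ be the path to $w$. For $Lq\le i<Lq+q$, choose an edge $e_i$ leaving the path at $u_i$. Testability gives $S_{e_i}(j-q)\subseteq G$. Let $E_{s,n}\in\mathcal G_n$ be the event that $n<\nu$ and none of these $q$ sets is contained in $G_\nu$. On the event in (a), $E_{s,n}$ holds for all $s\in\mathcal V$ and all $n<\nu$.

Under $P_s$, each $u_i$ is infected before $a$. Also $t_\nu\ge\rho(w,a)+M_{e}(j)$ for any edge $e$ at $a$ pointing away from $w$. So $\bigcup_nE_{s,n}$ forces $M_{e_i}(j-q)>M_e(j)$ for all $q$ indices. The branches $B_{e_i}$ are disjoint, and Lemma 1(c) bounds this probability by $Ce^{-cq^2}$. Apply Lemma 3 with $\delta=e^{-q}$. □

### D. Proof of Theorem 1

Put $K=\lfloor C_0\sqrt h\rfloor$, $j=h-K$ and $q_1=\lfloor K/(2L)\rfloor$. Take $a=v^\star$ in Lemma 4. We may assume $n_0\le h/2$, so that $n_0<\nu$.

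Whp $t_\nu\le2\gamma h$. By (1), whp no vertex beyond distance $6b\gamma h$ is then infected, and such vertices have likelihood zero.

For $q\le q_1$, every vertex at distance at least $2Lq$ is $(v^\star,j,q)$-testable. Fix $q_0$. For each $q_0\le q<q_1$, apply Lemma 4(b) to the vertices with distance in $[2Lq,2L(q+1))$. Apply it with $q_1$ to those with distance in $[2Lq_1,6b\gamma h]$. This last family has at most $e^{Ch}$ members, so its error term vanishes if $C_0$ is large. Thus, with probability at least $1-Ce^{-cq_0}-o(1)$,
$$\sum_{\mathrm{dist}(v,v^\star)\ge2Lq_0}\Lambda_n(v)\le2e^{-q_0}\qquad\text{for all }n<\nu. \tag{6}$$

Apply Lemma 2 at $n=n_0$ to finite partial sums of (6), and use monotone convergence. The corresponding tail of $\Lambda$ is then at most $3e^{-q_0}$ with probability at least $1-Ce^{-cq_0}$. So $\Lambda$ is almost surely summable. Lemma 2 on the remaining finite ball now gives
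$$\max_{n_0\le n<\nu}\sum_v|\Lambda_n(v)-\Lambda(v)|\to0\quad\text{in probability.}$$
Normalizing proves the statement about the posterior. Since $\Lambda$ is summable and has the unique maximizer $v_\infty$, its maximum is separated from all its other values. This proves the statement about the estimator. □

### E. Proof of Theorem 2

Fix $A>2$ with $(1+\zeta)(1-2/A)>1$.

(a) Assume that $K\le h/2$ is an integer, and fix a large $R$. By Lemma 2, it suffices to show that $\Lambda_n(v)<1$ whenever $\mathrm{dist}(v,v^\star)>R$ and $r_n<h-K$, with an error probability that vanishes as $h\to\infty$ and then $R\to\infty$.

The ball of radius $h-K$ fills at time $m_{h-K}+O_P(1)$. Saturating any vertex within distance $R$ of $v^\star$ takes at least $m_{h-R}-O_P(1)$. So whp none of these vertices is saturated while $r_n<h-K$.

Suppose $\Lambda_n(v)\ge1$ for some $v$ beyond distance $R$, and put $j=r_n+1\le h-K$. Let $s$ be the representative of $v$, with base $w$. Then $\Lambda_n(s)\ge1$, $v^\star\notin s$, and $r:=\mathrm{dist}(v^\star,w)>R$. If the path from $v^\star$ to $w$ has $i$ upward steps, then $r=2i+h-\mathrm{ht}(w)$.

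*Case 1: $r\le A(2i+h-j)$.* Let $j'$ be the largest integer at most $h-K$ with $r\le A(2i+h-j')$. Then $j'\ge j$, so the ball of radius $j'$ is not yet filled. The path stays at height at least $j'$ for its first $2i+h-j'$ steps. Hence $s$ is $(v^\star,j',\lfloor r/(2LA)\rfloor)$-testable. These parameters depend only on $r$ and $i\le r$. Lemma 4(b) bounds the probability that this case ever occurs by
$$\sum_{r>R}C(r+1)\big(e^{-cr}+b^re^{-cr^2}\big),$$
which tends to zero as $R\to\infty$.

*Case 2: $r>A(2i+h-j)$.* Now $r>h-j$ and $j-\mathrm{ht}(w)>(1-1/A)r$. In particular $v^\star\notin Q_w$. The ball of radius $j-1$ about $v^\star$ is filled, while the parent of $w$ is unsaturated. For each $j$, apply Lemma 3 with $\delta=1$ to these events, and bound their probabilities by Lemma 6. This case ever occurs with probability at most
$$\sum_{j\le h-K}\ \sum_{r>h-j}Cb^{r}\,b^{-(1+\zeta)(1-1/A)r}\le Ce^{-cK}.$$

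(b) Whp $\mathrm{dist}(v_\infty,v^\star)<\min(h,K/2)$. Then $v_\infty$ is not an end vertex, and all its descendants are within distance $h+K$ of $v^\star$. If $r_n\ge h+K$, it is saturated, and Lemma 5 applies. □

### F. Proof of Theorem 3

By enlarging $C$, we may assume $K\ge2LA$. Put $a=x_{j+K}$. Since $a$ is unsaturated, the ball of radius $\mathrm{ht}(a)$ about $a$ is not filled.

(a) The end vertices of $Q_{x_j}$ have equal likelihood by symmetry. By Lemma 5, this likelihood is at least that of $v^\star$.

For the other inclusion, we may assume $j+2K<H$. Suppose $v\notin Q_{x_{j+2K}}$ and $\Lambda_n(v)\ge1$. Its representative $s$ avoids $a$ and has base $w\notin Q_{x_{j+2K}}$. The path from $a$ to $w$ has $i>K$ upward steps and length $r=2i+j+K-\mathrm{ht}(w)$.

If $r\le2Ai$, then $s$ is $(a,j+K,\lfloor r/(2LA)\rfloor)$-testable. Summing Lemma 4(b) over $r>K$ bounds the probability of this case by $Ce^{-cK}$.

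If $r>2Ai$, then $j-\mathrm{ht}(w)>r-3i>(1-2/A)r$. Lemmas 3 and 6, with $T=Q_{x_j}$, bound the probability by
$$\sum_{r>K}Cb^r\,b^{-(1+\zeta)(1-2/A)r}\le Ce^{-cK}.$$

(b) By (a), every ML-estimator lies in $Q_{x_{j+2K}}$. By Lemma 5, it is an end vertex or is unsaturated. This subtree has at most $Cb^{2K+r}$ vertices of height $j-r$. Apply Lemmas 3 and 6, again with $T=Q_{x_j}$. The probability that an unsaturated one with $r>3K/\zeta$ ever has $\Lambda_n\ge1$ while $x_j$ is saturated is at most
$$\sum_{r>3K/\zeta}Cb^{2K-\zeta r}\le Cb^{-K}.$$
The remaining candidates are within distance $(4+3/\zeta)K$ of $x_j$.

(c) Vertices of $Q_a$ with height at least $j$ are within distance $2K$ of $x_j$. Suppose $w\notin Q_a$ is saturated, $\mathrm{ht}(w)\ge j$, and $r=\mathrm{dist}(a,w)\ge LK$. Put $q=\lfloor r/L\rfloor\ge K$. The vertex $w$ is not an ancestor of $a$. So for an edge $e$ at $w$ pointing away from $a$, the set $S_e(j+K-q)\subseteq Q_w$ is filled. By Lemma 4(a), this has probability at most $\sum_{q\ge K}Ce^{-cq}$. □

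### G. Proof of Theorem 4

In this proof, constants may also depend on the fixed parameters $y$ and $\varepsilon$.

*Step 1: Counting at a fixed time.* Fix $y\ge y_0$ with $y\ne1$. Let $J\to\infty$ be integers with $h\le J\le H$, and require $J=H$ if $y>y_0$. Call such a pair $(y,J)$ *admissible*. Put $u=(1+y)J$ and $\mu=1/y-1$. At time $u-h$, count the infected vertices if $y<1$, and the susceptible vertices if $y>1$. We claim that the count is at most $e^{(f(y)+o_P(1))J}$, with equality if $y<\gamma$.

Condition on the delays along the path $x_h,\dots,x_H$. By the law of large numbers, whp the observation time minus the infection time of $x_i$ is $u-i+o(J)$, uniformly for $i\le\min(H,2u)$. Higher ancestors, if there are any, have not been reached.

A sum of $l$ delays is at most $z$ (for $y<1$), or exceeds $z$ (for $y>1$), with probability at most $y^le^{\mu z}$. So the counted vertices whose nearest path vertex is $x_i$ have expected number at most
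$$C(by)^ie^{\mu(u-i)+o(J)}. \tag{7}$$
We have $bye^{-\mu}\ge1$, with equality at $y=y_0$. Hence each of the $O(J)$ terms is bounded by the one with $i=J$, which is $e^{f(y)J+o(J)}$. Markov's inequality gives the upper bound. For the lower bound, apply (F5) to a downward branch at $x_J$ that avoids $v^\star$, and use the continuity of $f$.

*Step 2: Inversion.* Put $D=(1+\gamma)k$ and $D'=\max\{D,(1+y_0)h\}$. For fixed small $\varepsilon>0$, whp
$$t_n+h\le(1+\varepsilon)D',\qquad\text{and}\qquad t_n+h\ge(1-\varepsilon)D\ \text{ if }(1-\varepsilon)D\ge(1+y_0)h. \tag{8}$$
To see this, pass to a subsequence on which $D/H$ and $h/H$ converge.

For the first bound, choose an admissible pair with $(1+y)J$ between $(1+\varepsilon/2)D'$ and $(1+\varepsilon)D'$. The function $f$ increases strictly up to $1$ and decreases strictly afterwards. So (3) gives $e^{f(y)J}\ge ne^{cJ}$ if $y<1$, and $e^{f(y)J}\le(N-n)e^{-cJ}$ if $y>1$. In both cases Step 1 shows that whp at least $n$ vertices are infected.

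For the second bound, choose $(1+y)J$ between $(1-\varepsilon)D$ and $(1-\varepsilon/2)D$. Then $y<\gamma$. Now $e^{f(y)J}\le ne^{-cJ}$ if $y<1$, and $e^{f(y)J}\ge(N-n)e^{cJ}$ if $y>1$. So whp fewer than $n$ vertices are infected.

*Step 3: The three statements.*

(a) By (8), whp $t_n\le(\gamma-\delta)h$ for some fixed $\delta>0$. By (F4), whp $r_n\le(1-\delta/(2\gamma))h$. Apply Theorem 1 and (F3).

(b) By (8), $t_n+h=(1+\gamma+o_P(1))k$. By (F4) and the law of large numbers, for $h\le j\le H$ with $j\to\infty$, the vertex $x_j$ becomes saturated at time $(1+\gamma)j-h+o_P(j)$. The root is unsaturated because $n<N$. Hence there are deterministic $j=(1+o(1))k$ and $K=o(k)$, with $K\to\infty$, such that whp $x_j$ is saturated and $x_{j+K}$ is not.

Theorem 3 gives the count and the location. If $h\ge1$, Lemma 5 shows that the source is not an ML-estimator. If $h=0$, it is one of at least $b^j$ tied vertices.

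(c) Here $D'=D=(1+y_0)J$. Put $j=\lfloor(1-\varepsilon)J\rfloor\ge h$. For $0<\mu\le\lambda$, the estimate (7) shows that whp the number of infected vertices in $Q_{x_j}$ at time $(1+\eta)D-h$ is at most $e^{(\theta+o(1))J}$, where
$$\theta=\mu(1+\eta)(1+y_0)+(1-\varepsilon)\Big(\ln\frac b{1+\mu}-\mu\Big).$$
At $\eta=0$ and $\mu=\lambda$, we have $\theta=\beta_c$ and $\partial\theta/\partial\mu=\varepsilon(1+y_0)>0$. So some $\mu<\lambda$ and $\eta>0$ give $\theta<\beta_c$. By (8), whp $|G_n\cap Q_{x_j}|=o(n)$. No centroid lies in a branch holding fewer than half the vertices, so every centroid is farther than $j-h$ from $v^\star$. Let $\varepsilon\to0$. □

### H. Proof of Corollary 1

For a uniform source, $P(h>z)\le Cb^{-z}$, while $k\to\infty$. So the proof of Theorem 4(b) applies, with $j=(1+o(1))k$ and $K=o(k)$.

By Theorem 3(c), whp the highest sender is within distance $o(k)$ of $x_j$. The output vertex $u$ is therefore an ancestor of $x_j$, of height at most $(1+\varepsilon+o(1))k$. This proves the first statement.

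By Theorem 3(a), whp $P(v^\star|G_n)\le b^{-(1-\varepsilon/2)k}$. Conditioning on $G_n$ shows that any rule listing at most $b^{(1-\varepsilon)k}$ vertices succeeds with probability at most $b^{-\varepsilon k/2}+o(1)$. □
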